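# Linear Rescaling Is Asymptotically Optimal Against Rank Reversal

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ranking based on heterogeneous criteria should not depend on their units or origins. The Triangular Fuzzy Rescaling Distance ($d_{TR}$) achieves this through Linear Rescaling (*LRE*). When the ranges are read from the data, however, a new alternative can reverse the order of two old ones. This paper determines how rare such reversals can be under *any* scale- and origin-invariant method, for $m$ random alternatives with crisp or triangular fuzzy values. For every symmetric log-concave law, we find the optimal order of the reversal probability, show that $d_{TR}$ attains it, and prove that a smaller order forces a single criterion to dictate the ranking. For crisp normal data on $n$ equally treated criteria, the optimum is $(1+o(1))\sqrt{n-1}/(2\pi m\log m)$, and $d_{TR}$ attains it exactly when its exponent lies in $[1,2]$. A corresponding result holds for fuzzy data. For uniform data, every method is asymptotically matched or improved, constant included, by LRE followed by a fixed aggregation.

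**Keywords:** Triangular Fuzzy Numbers, Linear Rescaling, Rank Reversal, Arrow's Theorem.

## 1 Introduction

Synthetic indicators and multi-criteria decision methods combine attributes that have different units and are often known only imprecisely. Soria, Valls and Hernández [1] handle such data with $d_{TR}$, a distance between tuples of Triangular Fuzzy Numbers (TFNs) that has LRE, or min-max normalization, built into it. If the range of each attribute is fixed in advance, alternatives are scored independently of one another [2]. Often the range has to be read from the data, and then adding an alternative may reverse the order of two others. Since LRE relies on the most extreme observations, one may suspect that another normalization would be steadier.

Rank reversal has a large literature [3], in which particular methods are compared by simulation [4] or analysed case by case [5]. In social choice, Sen's cardinal form of Arrow's theorem [6] shows that reversals cannot be removed entirely, and the sum of rescaled values has been axiomatized as relative utilitarianism [7, 8]. These results do not say how frequent reversals must be. The quantitative Arrow theorems of Mossel [9] and Keller [10] forbid reversals and bound the probability of intransitivity instead. Sana et al. [11] evaluate our measure of reversal empirically for ordinal voting rules, and their impossibility theorem concerns the case where it is exactly zero. We know of no earlier result giving the least reversal rate over all invariant methods.

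This paper finds that rate and shows that LRE attains it. The competing methods are arbitrary: they need not normalize or use a distance, and they may be tailored to the law of the data. Theorem 1 gives the optimal order for every symmetric log-concave law, and is a sharp quantitative form of Sen's theorem. Theorem 2 gives the optimal constant for normal data and identifies the optimal rankings. Theorem 3 shows that LRE is optimal, constant included, for uniform data.

Section 2 introduces the methods and data models. Section 3 states and proves the results. Section 4 works through a numerical example, and Section 5 applies the results to synthetic indicators. Section 6 discusses limitations and open questions.

## 2 Preliminaries

### 2.1 Fuzzy Numbers and Linear Rescaling

A TFN is given by its vertices $t^{(1)}\le t^{(2)}\le t^{(3)}$, and its expected value is $e(t)=(t^{(1)}+2t^{(2)}+t^{(3)})/4$. A crisp number has one vertex and is its own expected value. We treat both cases together, with $q=3$ or $q=1$ vertices.

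An *alternative* is a row $x=(x_1,\dots,x_n)$ of such entries, one for each of $n\ge2$ criteria, regarded as a point of $\mathbb R^{qn}$. Higher values are better. We put $e(x)=(e(x_1),\dots,e(x_n))$. The relations $x\le y$ and $x<y$ are required to hold in every coordinate. A *decision matrix* is a finite list of rows.

**Definition 1 (Rescaling Ranking).** Let $[a_i,b_i]$ be the smallest interval containing all vertices in column $i$ of a decision matrix. These intervals form its *box*. LRE maps each vertex $y$ of column $i$ to $(y-a_i)/(b_i-a_i)$, or to $0$ if $a_i=b_i$. Given weights $\Omega=(\omega_1,\dots,\omega_n)\ge0$ with sum 1, an exponent $\lambda\ge1$ and $M>0$, the distance of [1] from $x$ to the ideal $b=(b_1,\dots,b_n)$ is

$$d_{TR}(x,b)=M\left(\sum_{i=1}^n\omega_i\left(\frac{b_i-e(x_i)}{b_i-a_i}\right)^{\lambda}\right)^{1/\lambda},\tag{1}$$

where columns with $a_i=b_i$ are omitted. The method $TR(\Omega,\lambda)$ prefers rows with smaller distance.

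We call a function $u$ of rows *increasing* if $u(x)\le u(y)$ for $x\le y$ and $u(x)<u(y)$ for $x<y$. Restricting to lines parallel to $(1,\dots,1)$ shows that a nondecreasing function is continuous almost everywhere (a.e.), and that the level sets of an increasing function are null.

### 2.2 Ranking Methods

Let $\mathcal G$ be the group of maps that apply an increasing affine function to each criterion.

**Definition 2 (Admissible Method).** A method is a Borel rule that assigns a weak order to the rows of every decision matrix. It is *admissible* if it satisfies:

a) **Neutrality:** permuting the rows permutes the ranking accordingly.

b) **Scale and Origin Invariance:** applying one element of $\mathcal G$ to all rows leaves the ranking unchanged.

c) **Dominance:** if $x<y$, then $y$ is strictly preferred to $x$.

It is *impartial* if permuting the columns leaves the ranking unchanged. It is *unanimous* if $y$ is strictly preferred whenever $e(x)<e(y)$.

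For crisp data, unanimity is just dominance. The method $TR(\Omega,\lambda)$ is admissible and unanimous, and it is impartial for equal weights.

### 2.3 Rank Reversal

**Definition 3 (Data Models).** The rows $X_1,X_2,\dots$ have independent, identically distributed entries $X_{ji}$. Each entry is obtained by sorting $q$ random assessments.

a) **Log-concave model:** the assessments are independent, with an even log-concave density $f$.

b) **Normal model:** the assessments are jointly normal and standard, with a common correlation in $[0,1)$.

c) **Uniform model:** the assessments are independent and uniform on $(0,1)$.

Model b) describes a true value observed with independent errors. Model c) is the uniform law on TFNs in an interval, and is a case of a) after a shift. By invariance, each criterion may be given its own unit and origin.

We write $p$ for the density of a row and $\mathcal D$ for the interior of its support. The set $\mathcal D$ is convex and is a product over the criteria, and $p$ is positive and continuous on it. Put $U=\mathcal D\times\mathcal D$ and $p_2(x,y)=p(x)p(y)$.

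**Definition 4 (Reversal Rate).** Let $g_m$ equal $1$, $0$ or $-1$ according as the method, applied to $X_1,\dots,X_m$, ranks $X_1$ above, level with or below $X_2$. The *reversal rate* is

$$\delta_m=\mathbb E\,\Delta_m,\qquad \Delta_m=\tfrac12|g_m-g_{m-1}|.\tag{2}$$

The method has *limit* $g$ along a sequence of sizes $m$ if $g_m\to g(X_1,X_2)$ in probability. It is *non-dictatorial* if along no sequence does it have a limit that depends on one criterion only.

Thus $\delta_m$ is the expected fraction of pairs reversed by one new alternative, with a created or broken tie counting one half. Two methods with the same limit agree on all but a vanishing fraction of pairs.

An impartial admissible method is non-dictatorial. Indeed, a limit depending only on one criterion would by symmetry depend only on another. It would then be constant, contrary to dominance.

Throughout, $m\to\infty$ while $n$, $\Omega$, $\lambda$ and the law stay fixed. Positive constants $c,C$ do not depend on $m$.

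## 3 Optimality of Linear Rescaling

### 3.1 Definition and Properties of Sensitivity

An invariant method can learn the scale of a criterion only from the data. The more its comparison of two rows depends on that scale, the more it must react to the other rows. This subsection makes that idea quantitative.

A *field* $\xi$ moves every vertex $y$ of one criterion with velocity $v(y)=sy+t$, and fixes the other criteria. It acts on any number of rows at once, and its flow $T^\tau$ lies in $\mathcal G$. The choices $v=1$ and $v=y$ give the *translation* and *dilation* fields.

**Definition 5 (Sensitivity).** For a bounded measurable function $g$ on $U$, let

$$V_\xi(g)=\frac12\sup\left\{\int_U g\,\operatorname{div}(\phi\xi):\ \phi\in C_c^1(U),\ |\phi|\le p_2\right\}.$$

This is half the total variation of the derivative of $g$ along $\xi$, weighted by $p_2$.

Suppose that $\psi\in C_c^1(U)$ and that $T^s$ keeps its support inside $U$ for $0\le s\le\tau$. Then $\psi_s=(\psi\circ T^{-s})/\det T^s$ satisfies $\partial_s\psi_s=-\operatorname{div}(\psi_s\xi)$, and therefore

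$$\int(g\circ T^\tau-g)\,\psi=-\int_0^\tau\!\!\int_U g\,\operatorname{div}(\psi_s\xi)\,ds.\tag{3}$$

**Proposition 1 (Limit Ordering).** Suppose that an admissible method satisfies $m\delta_m\to0$ along a sequence. Then along a subsequence it has a limit $g(x,y)=\operatorname{sign}(u(x)-u(y))$, where $u:\mathcal D\to\mathbb R$ is increasing and lower semicontinuous.

*Proof.* The Efron–Stein inequality [12, Theorem 3.1] states that $\operatorname{Var}W\le\sum_j\mathbb E(W-W_j)^2$ if $W$ is a square-integrable function of independent variables and $W_j$ does not depend on the $j$-th. Apply it given $X_1,X_2$, with $W_j$ the comparison after row $j$ is deleted. Writing $\bar g_m(X_1,X_2)=\mathbb E[g_m\mid X_1,X_2]$, we get

$$\mathbb E(g_m-\bar g_m)^2\le4m\delta_m\to0.\tag{4}$$

By neutrality, the same holds for every pair of rows. Pass to a subsequence on which $\bar g_m\to g$ weak-star in $L^\infty(U)$.

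We show that the convergence is strong. Write $(x,y)\lhd(x',y')$ if $x<x'$ and $y'<y$. When $(X_1,X_2)\lhd(X_3,X_4)$, dominance and transitivity make the comparison of rows 1, 2 at most that of rows 3, 4. So (4) gives

$$(\bar g_m(z)-\bar g_m(z'))_+\,\mathbf 1\{z\lhd z'\}\to0\quad\text{in }L^1_{\rm loc}(U\times U).$$

Let $A_\varepsilon$ denote averaging over the cube $\{z':z\lhd z',\ \|z'-z\|_\infty<\varepsilon\}$. For compact $K\subset U$ and small $\varepsilon$, it follows that $\int_K(\bar g_m-A_\varepsilon\bar g_m)_+\to0$. Now $A_\varepsilon\bar g_m\to A_\varepsilon g$ pointwise and boundedly, and $A_\varepsilon g\to g$ in $L^1(K)$ as $\varepsilon\to0$. Hence $\int_K(\bar g_m-g)_+\to0$. Since also $\int_K(\bar g_m-g)\to0$, we have convergence in $L^1(K)$. By (4), the method has limit $g$.

Consequently, on almost every triple of rows, $g$ describes a weak order that obeys dominance. Put $u_0(x)=\mathbb E\,g(x,X_3)$. For almost every pair, $g(x,y)\ge0$ implies $u_0(x)\ge u_0(y)$. Also $y<x$ implies $u_0(y)<u_0(x)$, because the rows between $y$ and $x$ have positive probability. By the density theorem, a set of positive measure contains a positive measure of pairs $y<x$. So the level sets of $u_0$ are null, and $g=\operatorname{sign}(u_0(x)-u_0(y))$ a.e.

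Finally, let $u(x)$ be the essential supremum of $u_0$ on $\{y\in\mathcal D:y<x\}$. This function is nondecreasing and lower semicontinuous. It is at most $u_0$ a.e. and at least $u_0$ at Lebesgue points, so $u=u_0$ a.e. It is increasing because its level sets are null. ■

Such a function $u$ is continuous from below, a fact used repeatedly. Part b) of the next result is a version of Sen's theorem [6] for fuzzy data.

**Proposition 2 (Dictatorship).** Let $g$ and $u$ be as in Proposition 1.

a) If $V_\xi(g)=0$ and $T$ belongs to the flow of $\xi$, then $u(x)<u(y)\Leftrightarrow u(Tx)<u(Ty)$ whenever $x,y,Tx,Ty\in\mathcal D$.

b) If $V_\xi(g)=0$ for all translation and dilation fields, then $u$ depends on one criterion only.

*Proof.* a) Flow lines are straight and $U$ is convex. So (3) gives $g\circ T=g$ a.e. on $U\cap T^{-1}U$. Suppose $u(x)<u(y)$, and choose $y'<y$ near $y$ with $u(x)<u(y')$. Approaching $(x,y')$ from below, outside the exceptional null set, gives $u(Tx)\le u(Ty')<u(Ty)$. The converse follows by using $T^{-1}$.

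b) By linearity, $V_\xi(g)=0$ for every field. Changing one criterion at a time extends a) to all $T\in\mathcal G$. Place the origin at the centre of the law. On all rows whose entries have distinct vertices, define $x\prec y$ to mean $u(\varepsilon x)<u(\varepsilon y)$ for small $\varepsilon>0$. This extends the order given by $u$ to a monotone, $\mathcal G$-invariant weak order in which each set $\{y:x\prec y\}$ is open.

For entries $s,t$, write $s\ll t$ if all vertices of $s$ lie below all vertices of $t$. Call criterion $i$ *active* if $x\prec x'$ for two rows that differ only in entry $i$. We claim that for an active criterion,

$$y_i\ll y_i'\ \Longrightarrow\ y\prec y'.\tag{5}$$

By monotonicity we may replace $x'$ by a large translate of $x$ in criterion $i$. By openness we then have $x\prec x+v$ for a translation $v\in\mathbb R^n$ with $v_j<0$ for all $j\ne i$. Invariance and transitivity give $x\prec x+kv$ for all $k\ge1$. For large $k$, the row $x''=x+kv$ satisfies $x_j''\ll x_j$ for all $j\neq i$.

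Now let $y_i\ll y_i'$, and choose $T\in\mathcal G$ as follows. In criterion $i$, it squeezes $x_i$ and $x_i''$ into the gap between $y_i$ and $y_i'$. In each criterion $j\ne i$, it stretches the gap between $x_j''$ and $x_j$ until that gap contains $y_j$ and $y_j'$. Then $y\le Tx\prec Tx''\le y'$, which proves (5).

Two different criteria cannot both satisfy (5). So at most one is active, and changing the other entries does not affect $u$. ■

The next inequality is the source of all our lower bounds. Correlating an output with the score of one observation is an idea familiar from lower bounds in differential privacy [13]. Here the identity comes from invariance, and multipliers $\chi_k$ allow us to treat bounded supports.

**Proposition 3 (Reversal Inequality).** Let an admissible method have limit $g$ along a sequence, and let $\xi_1,\dots,\xi_K$ be fields. For each $k$ and $m$, let $\chi_k\ge0$ be a bounded symmetric function of rows $3,\dots,m$. Assume that:

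1. $\liminf\mathbb E\chi_k\ge1$ and $\sup_m\mathbb E\chi_k^2<\infty$;
2. $\chi_k\,p(x_3)\cdots p(x_m)$, extended by zero, is locally Lipschitz on $\Gamma_k^{m-2}$, for some open set of rows $\Gamma_k\supseteq\mathcal D$ preserved by the flow of $\xi_k$;
3. $w_k=\operatorname{div}_{x_m}(\chi_k\,p(x_m)\,\xi_k)/p(x_m)$ satisfies $\mathbb E|w_k|<\infty$.

Here $x_3,\dots,x_m$ denote whole rows. Then, along the sequence,

$$\sum_kV_{\xi_k}(g)\le\liminf\ m\,\mathbb E\Big[\Delta_m\sum_k|w_k|\Big].\tag{6}$$

*Proof.* Let $H$ be locally Lipschitz on an open set preserved by the flow of $\xi$, with $H$ and $\operatorname{div}(H\xi)$ integrable. For almost every $x$,

$$H(T^1x)\det T^1-H(x)=\int_0^1\operatorname{div}(H\xi)(T^sx)\det T^s\,ds.$$

Integrate against a bounded flow-invariant function $\eta$ and change variables. The result is

$$\int\eta\,\operatorname{div}(H\xi)=0.\tag{7}$$

Take $\phi_k\in C_c^1(U)$ with $|\phi_k|\le p_2$. Apply (7) to all $m$ rows, with $\eta=g_m$ and $H=\phi_k\chi_k\prod_{j\ge3}p(x_j)$. Rows $3,\dots,m$ contribute equally by neutrality, so

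$$\mathbb E\left[g_m\chi_k\frac{\operatorname{div}(\phi_k\xi_k)}{p_2}\right]=-(m-2)\,\mathbb E\left[g_m\frac{\phi_k}{p_2}w_k\right].\tag{8}$$

Applying (7) to the last row alone, with $\eta=1$, gives $\mathbb E[w_k\mid X_1,\dots,X_{m-1}]=0$. We may therefore replace $g_m$ by $g_m-g_{m-1}$ on the right of (8), which is then at most $2m\,\mathbb E[\Delta_m|w_k|]$.

By the Cauchy–Schwarz inequality, the left side equals $\mathbb E\chi_k\int g\operatorname{div}(\phi_k\xi_k)+o(1)$. Choose the signs of the $\phi_k$ to make these integrals nonnegative, sum over $k$, pass to the limit and take suprema. ■

### 3.2 Log-Concave Data

Let $F$ be the distribution function of $f$ and let $\bar F=1-F$. Define $\beta_m$ by $\bar F(\beta_m)=1/m$, and put

$$\rho_m=\frac1{m^2\beta_mf(\beta_m)}.$$

**Theorem 1 (Optimal Order).** In the log-concave model:

a) every non-dictatorial admissible method satisfies $\liminf\delta_m/\rho_m>0$;

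b) $TR(\Omega,1)$ satisfies $\delta_m=O(\rho_m)$ for every $\Omega$.

*Proof.* We use standard properties of even log-concave densities. The density is nonincreasing on $[0,\infty)$ and satisfies $f(y)\le Ce^{-c|y|}$. The function $\bar F$ is log-concave, so the hazard rate $r=f/\bar F$ is nondecreasing. Hence $|f'|/f\le r$ a.e. on the positive part of the support.

Since $\beta_mf(\beta_m)\le1/2$ and $\log(m/2)=\int_0^{\beta_m}r\le m\beta_mf(\beta_m)$, we have

$$\frac2{m^2}\le\rho_m\le\frac1{m\log(m/2)}.\tag{9}$$

a) Suppose that $\delta_m/\rho_m\to0$ along a sequence. By (9) and Proposition 1, the method has a limit $g$ along a subsequence. Let $\xi$ be the translation or dilation field of criterion $i$. Put

$$\chi=e^{2q}\min\{1,m\bar F(y^*)\},$$

where $y^*$ is the largest absolute value of a vertex in column $i$ among rows $3,\dots,m$.

Condition 1 of Proposition 3 holds because $\mathbb P(y^*\le\beta_m)=(1-2/m)^{q(m-2)}\ge e^{-2q}$. Condition 2 holds with the support restriction on column $i$ removed. Indeed, $\chi$ vanishes at any finite end of the support, and $\chi|f'(y)|\le Cmf(y)^2$ at each vertex $y$ of that column.

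For $y\ge0$ in the support,

$$(1+y)\min\{r(y),mf(y)\}\le(1+\beta_m)mf(\beta_m)+1.\tag{10}$$

For $y\le\beta_m$ this follows from $r(y)\le r(\beta_m)=mf(\beta_m)$. For $y>\beta_m$ it follows from $f(y)\le f(\beta_m)$ and $(y-\beta_m)f(y)\le1/m$.

At a vertex $y$ of $X_{mi}$, both $\chi|f'(y)|/f(y)$ and $|\partial\chi/\partial y|$ are at most $C\min\{r(|y|),mf(y)\}$. So (9) and (10) give $|w|\le C/(m\rho_m)$. By (6), $V_\xi(g)=0$. Proposition 2 now shows that $g$ depends on one criterion, a contradiction.

b) A reversal requires $X_m$ to leave the box of the earlier rows, which has probability at most $2n/m$. Given this, the probability that $X_1$ or $X_2$ holds an endpoint of that box is at most $4n/(m-1)$. By (9), this case contributes $O(\rho_m)$.

In the remaining case, let $[a_i,b_i]$ and $[a_i',b_i']$ be the ranges over rows $3,\dots,m-1$ and $3,\dots,m$, with lengths $R_i$ and $R_i'$. Put

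$$Y_i=e(X_{1i})-e(X_{2i}).$$

The two comparisons are the signs of $\sum\omega_iY_i/R_i$ and $\sum\omega_iY_i/R_i'$. The $Y_i$ are independent of one another and of the ranges. Their density $h$ is bounded by $Ce^{-c|t|}$, so $|t|h(t)\le C$.

Replace $R_i$ by $R_i'$ one criterion at a time. The sign changes only if $Y_i$ lies between $t$ and $tR_i'/R_i$, where $t$ does not depend on $Y_i$. Hence

$$\mathbb P(\text{the signs differ}\mid X_3,\dots,X_m)\le C\sum_i\log(R_i'/R_i).\tag{11}$$

Log-concavity gives $\bar F(\beta_m/3)\ge m^{-1/3}/2$. So, outside an event of probability $o(m^{-2})$, all $b_i$ and $-a_i$ are at least $\beta_m/3$. With $N=q(m-3)$,

$$\mathbb E[(b_i'-b_i)\mathbf 1\{b_i\ge0\}]\le q\int_0^\infty F^N\bar F\le\frac q{f(\beta_m)}\int_0^{\beta_m}F^N\bar Ff+\frac{q\bar F(\beta_m)}{r(\beta_m)}\le\frac C{m^2f(\beta_m)}.$$

The lower endpoint is symmetric. Since $\log(R_i'/R_i)\le(R_i'-R_i)/R_i$, inequality (11) gives $\delta_m=O(\rho_m)$. ■

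### 3.3 Normal Data

Keep the notation $Y_i$, and put $g_\Omega=\operatorname{sign}\sum_i\omega_iY_i$. If $\omega_i<1$, let $h_i$ be the density of $\sum_{j\ne i}\omega_jY_j$, which is even, bounded and continuous. Define

$$\kappa_i=\mathbb E\big[\omega_i|Y_i|\,h_i(\omega_iY_i)\big],\qquad\kappa(\Omega)=\sum_i\kappa_i,$$

with $\kappa_i=0$ if $\omega_i=1$. For crisp data, a Gaussian integral gives

$$\kappa(\Omega)=\frac1\pi\sum_i\hat\omega_i\sqrt{1-\hat\omega_i^2},\qquad\hat\omega_i=\frac{\omega_i}{\|\Omega\|_2}.\tag{12}$$

**Proposition 4 (Reversal Rate of $d_{TR}$).** In the normal model, $TR(\Omega,\lambda)$ has limit $g_\Omega$, and

$$2m\log m\cdot\delta_m\to\max\{1,\lambda-1\}\,\kappa(\Omega).$$

*Proof.* Put $\beta=\sqrt{2\log m}$, and use the ranges $[a_i,b_i]$ and $[a_i',b_i']$ of the previous proof. Let $G$ be the distribution function of the top vertex of an entry. Given that one assessment equals a large $y$, the others lie below $y$ with probability tending to 1. Thus $G'(y)\sim q\varphi(y)$ and $1-G(y)\sim q\varphi(y)/y$, where $\varphi$ is the standard normal density.

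A reversal requires the event $\mathcal E$ that the two boxes differ. Given $X_1,X_2$ and the unordered set of the other rows, $\mathcal E$ has probability at most $2n/(m-2)$. Hence each of the following events meets $\mathcal E$ with probability $o(1/(m\beta^2))$, and may be discarded:

- A vertex of rows $3,\dots,m$ exceeds $\beta+1$ in absolute value, or a vertex of rows 1, 2 exceeds $\sqrt\beta$ in absolute value. This has probability $O(e^{-\beta/2})$.
- Some $b_i$ or $-a_i$ is below $\beta-1$. This has probability $O(\exp(-ce^\beta/\beta))$.
- Row $m$ has two vertices beyond $\pm(\beta-1)$, in different criteria or with opposite signs. This has probability at most $m^{-2+o(1)}$, since the criteria are independent and a difference of two assessments has variance at most 2.

Outside these events, the pair lies in the box and at most one endpoint moves, by an amount $\eta\le2$. The expected length of $[b_i,b_i']\cap[\beta-1,\beta+1]$ is

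$$\int_{\beta-1}^{\beta+1}G^{m-3}(1-G)\,dy\sim\frac1\beta\int_{\beta-1}^{\beta+1}G^{m-3}G'\,dy\sim\frac1{m\beta}.\tag{13}$$

The discarded events contribute $o(1/(m\beta))$ to this. So each endpoint has mean displacement $(1+o(1))/(m\beta)$ on the retained event.

By (1), the comparison is the sign of $\sum_i\omega_i\Theta_i$, where

$$\Theta_i=\int_{e(X_{2i})}^{e(X_{1i})}\theta_i(y)\,dy,\qquad\theta_i(y)=\frac{2^\lambda\beta\,(b_i-y)^{\lambda-1}}{(b_i-a_i)^\lambda}.$$

Uniformly on the retained event,

$$\theta_i=1+o(1),\qquad\frac{\partial\theta_i}{\partial b_i}=\frac{\lambda/2-1+o(1)}\beta,\qquad\frac{\partial\theta_i}{\partial a_i}=\frac{\lambda/2+o(1)}\beta.\tag{14}$$

In particular, the limit is $g_\Omega$.

Fix rows $3,\dots,m$, and suppose that an endpoint of criterion $i$ moves by $\eta$. Nothing changes if $\omega_i\in\{0,1\}$, so let $0<\omega_i<1$. By (14), $\Theta_i$ changes by $(\gamma+o(1))Y_i\eta/\beta$, where $\gamma=\lambda/2-1$ for the upper endpoint and $\gamma=-\lambda/2$ for the lower one. A reversal occurs when the independent variable $-\sum_{j\ne i}\omega_j\Theta_j$ lies between the old and new values of $\omega_i\Theta_i$.

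With the pair restricted to $[-\sqrt\beta,\sqrt\beta]$, the density of this variable converges uniformly to $h_i$. Indeed, it is a convolution of at least two restricted densities of variables $\pm\omega_j\int_0^{e(X_{kj})}\theta_j$ with $\omega_j>0$. Since $\theta_j\to1$ uniformly, these factors are uniformly bounded and converge in $L^1$ to the densities of $\pm\omega_je(X_{kj})$.

The conditional probability of reversal is therefore $(|\gamma|\kappa_i+o(1))\eta/\beta$, uniformly. Using (13) and summing over the $2n$ endpoints gives

$$m\beta^2\delta_m\to\big(|\lambda/2-1|+\lambda/2\big)\kappa(\Omega)=\max\{1,\lambda-1\}\,\kappa(\Omega).\qquad\blacksquare$$

**Theorem 2 (Optimal Constant).** In the normal model, consider any admissible method.

a) If it has limit $g_\Omega$ along a sequence, then $\liminf2m\log m\cdot\delta_m\ge\kappa(\Omega)$ along that sequence.

b) If it is unanimous and $\delta_m=o(1/(m\sqrt{\log m}))$ along a sequence, then along a subsequence it has limit $g_\Omega$ for some $\Omega$.

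c) If it is unanimous and impartial, then, with $\Omega_0=(1/n,\dots,1/n)$,

$$\liminf\ 2m\log m\cdot\delta_m\ge\kappa(\Omega_0).$$

The method $TR(\Omega_0,\lambda)$ attains this bound if and only if $1\le\lambda\le2$. Every unanimous impartial method with $2m\log m\cdot\delta_m\to\kappa(\Omega_0)$ has the same limit as $TR(\Omega_0,1)$. For crisp data, $\kappa(\Omega_0)=\sqrt{n-1}/\pi$.

*Proof.* On $\mathcal D$ we have $p(x)\propto\exp(-\frac12\sum_iQ(x_i))$, where $Q$ is the quadratic form of the inverse covariance matrix of the assessments. Each $Q(X_{mi})$ is chi-squared with $q$ degrees of freedom.

Put $S=nq+\sum_iQ(X_{mi})$. For every $\varepsilon>0$ we have $\mathbb E[S\,\mathbf 1\{S>(2+\varepsilon)\log m\}]=o(1/m)$. Hence

$$m\,\mathbb E[\Delta_mS]\le(2+\varepsilon)\,m\log m\cdot\delta_m+o(1),\qquad m\,\mathbb E[\Delta_m\sqrt S]\le m\sqrt{3\log m}\,\delta_m+o(1).\tag{15}$$

Since $\mathcal G$ preserves $\mathcal D$, Proposition 3 applies with $\chi_k=1$.

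a) Let $\xi_i$ be the dilation field of criterion $i$. Then $w_i=q-Q(X_{mi})$, so $\sum_i|w_i|\le S$.

The function $L=\sum_j\omega_jY_j$ is linear on $U$, and its derivative along $\xi_i$ is $\omega_iY_i$. So the derivative of $g_\Omega=\operatorname{sign}L$ is $2\omega_iY_i$ times the Dirac measure in $L$ at 0. Integrating its absolute value against $p_2$ gives $V_{\xi_i}(g_\Omega)=\kappa_i$. Now apply (6) and (15), and let $\varepsilon\to0$.

b) Take $g$ and $u$ from Proposition 1. A translation field has $|w|\le C\sqrt S$, so (6) and (15) give $V_\xi(g)=0$. By Proposition 2a), the order given by $u$ is translation-invariant. The rest follows the classical characterization of utilitarian orderings (see [14]).

Unanimity passes to the limit for almost every pair. Approaching from below shows that $e(x)\le e(y)$ implies $u(x)\le u(y)$. Hence $u=\tilde u\circ e$ for a lower semicontinuous function $\tilde u$ on $\mathbb R^n$. The set $P=\{t:\tilde u(t)>\tilde u(0)\}$ is open and closed under addition. It contains the open positive orthant and omits 0.

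Its convex hull also omits 0. Otherwise, by openness, some combination of points of $P$ with positive rational coefficients would vanish, and clearing denominators would put 0 in $P$. Separation therefore gives a nonzero vector $\Omega$ with $\Omega\cdot t>0$ on $P$. Necessarily $\Omega\ge0$, and we normalize its sum to 1. Since $g$ is antisymmetric and nonzero a.e., $g=g_\Omega$ a.e.

c) If the lower limit is finite, take a sequence that realizes it. By b), the method has a limit $g_\Omega$ along a subsequence. Impartiality forces $\Omega=\Omega_0$, and a) gives the bound. For a method that attains the bound, this argument applies to every subsequence, so the limit is $g_{\Omega_0}$. The remaining statements follow from Proposition 4 and (12). ■

**Remark (Correlated Criteria).** The order $1/(m\log m)$ remains optimal for crisp normal rows with any nonsingular correlation matrix. Propositions 1–3 do not use independence between criteria. With $\chi=1$, each $w$ is a polynomial of degree at most 2, so $m\,\mathbb E[\Delta_m|w|]\le Cm\log m\cdot\delta_m+o(1)$, which gives Theorem 1a). The proof of Theorem 1b) uses that independence only in (11). This inequality still holds, because the density of $Y$ is at most a constant times a product of normal densities.

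### 3.4 Uniform Data

In the uniform model, let $s_1(x),\dots,s_{2n}(x)$ be the *slacks* of a row: the distances from its bottom vertices to 0 and from its top vertices to 1. To the face $s_k=0$ of $\overline{\mathcal D}$ we attach a field $\xi_k$ on the same criterion, with $v(y)=1-y$ for a lower face and $v(y)=-y$ for an upper face. Its forward flow maps $\mathcal D$ into itself. Put

$$\Lambda(g)=\sum_{k=1}^{2n}V_{\xi_k}(g).$$

**Definition 6 (Rescaling Method).** An *aggregator* is an increasing Borel function $u$ on $\overline{\mathcal D}$ that is continuous at almost every point of each face $s_k=0$. The method $L_u$ applies LRE and then ranks the rows by $u$.

Each $L_u$ is admissible and has limit $g_u(x,y)=\operatorname{sign}(u(x)-u(y))$. Every $TR(\Omega,\lambda)$ is of this form.

**Theorem 3 (Completeness of Linear Rescaling).** In the uniform model:

a) for every aggregator $u$, the method $L_u$ satisfies $qm^2\delta_m\to\Lambda(g_u)<\infty$;

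b) for every admissible method with $\liminf m^2\delta_m<\infty$, there is an aggregator $u$ such that the method has limit $g_u$ along a sequence and

$$\lim m^2\delta_m(L_u)\le\liminf m^2\delta_m.$$

*Proof.* We first show that an admissible method with limit $g$ along a sequence satisfies, along that sequence,

$$\Lambda(g)\le\liminf qm^2\delta_m.\tag{16}$$

Let $\psi(x)=\min\{1,m^{3/4}s^*(x)\}$, where $s^*(x)$ is the second smallest slack of $x$. With $j$ running over $3,\dots,m$, put

$$\chi_k=\min\Big\{\log m,\ qm\min_js_k(X_j)\Big\}\cdot\min_j\psi(X_j).$$

The variable $qm\min_js_k(X_j)$ tends in law to a standard exponential and has bounded second moment. The last factor equals 1 with probability $1-O(m^{-1/2})$. So condition 1 of Proposition 3 holds. Condition 2 holds with $\Gamma_k$ obtained from $\mathcal D$ by dropping the constraint $s_k>0$.

Each slack changes at speed at most 1 along $\xi_k$. Therefore

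$$|w_k|\le(q+m^{3/4})\log m+qm\,\psi(X_m)\,\mathbf 1\Big\{s_k(X_m)\le\frac{\log m}{qm}\Big\}.$$

If two of these indicators are nonzero, then $\psi(X_m)\le m^{-1/4}\log m$. Hence $\sum_k|w_k|\le(1+o(1))qm$ in all cases, and (6) gives (16).

a) The function $g_u$ is monotone in each coordinate on a bounded convex set, so $\Lambda(g_u)<\infty$. By (16), only the upper bound on $\delta_m$ remains.

Let $Z$ be the pair $(X_1,X_2)$ rescaled by the box of the first $m-1$ rows, and let $TZ$ be the pair rescaled by the box of all $m$ rows. Given the first box and the positions of the assessments that attain it, the other assessments are independent and uniform within it. So $Z$ is independent of the box and of $X_m$, and hence of $T$.

The map $T$ is a composition of the flows of the $\xi_k$ for times $t_k\ge0$. Here $t_k$ is at most the displacement of endpoint $k$ divided by the old range, and the mean displacement is $(1+o(1))/(qm^2)$. Discard the event, of probability $o(m^{-2})$, that an old endpoint is farther than $m^{-1/2}$ from its face. Then $t_k=O(m^{-1/2})$ and $\mathbb Et_k\le(1+o(1))/(qm^2)$. Also $\mathbb P(T\ne\mathrm{id})\le2n/m$.

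If the pair holds no endpoint, $Z$ is uniform on $U$. Running one of the flows for time $t$ multiplies densities on $U$ by at most $e^{2qt}$. So (3) and the triangle inequality give

$$\tfrac12\,\mathbb E\big[|g_u(TZ)-g_u(Z)|\ \big|\ T\big]\le e^{2q\sum_kt_k}\sum_kt_kV_{\xi_k}(g_u).$$

This case contributes at most $(\Lambda(g_u)+o(1))/(qm^2)$.

With probability $O(1/m)$ the pair holds exactly one endpoint. One row of $Z$ is then uniform on a face, and the other is independent and uniform on $\mathcal D$. Almost surely, $u$ is continuous at both and takes different values there. So $g_u$ is constant near $Z$, and this case contributes $o(m^{-2})$. The pair holds two or more endpoints with probability $O(m^{-2})$, which contributes $O(m^{-3})$.

b) Along a sequence realizing the lower limit, Proposition 1 gives a subsequential limit $g$, represented by an increasing function $u_1$ on $\mathcal D$. By its construction, $u_1$ is bounded. Fix $x_0\in\mathcal D$, and for $x\in\overline{\mathcal D}$ put

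$$u(x)=\limsup_{l\to\infty}u_1\big((1-1/l)x+x_0/l\big).$$

This is a nondecreasing Borel function, equal to $u_1$ a.e. It is increasing because, for $x<y$, there are $x',y'\in\mathcal D$ with $x<x'<y'<y$.

Near a relative interior point of a lower face, write rows as $(t,y)$, with the face at $t=0$. The trace $u_1(0+,y)$ is nondecreasing, so it is continuous at almost every $y$. Fix such a $y$ and small $\varepsilon,t_0>0$. All rows $(t,y')\in\mathcal D$ close enough to $(0,y)$ satisfy

$$u_1(0+,y-\varepsilon\mathbf 1)\le u_1(t,y')\le u_1(t_0,y+\varepsilon\mathbf 1).$$

Letting $t_0\to0$ and then $\varepsilon\to0$ shows that $u$ is continuous at $(0,y)$. Upper faces are symmetric. So $u$ is an aggregator with $g_u=g$ a.e., and the claim follows from a) and (16). ■

## 4 Numerical Example

The following example shows the mechanism behind the threshold $\lambda=2$. Take $n=2$, equal weights, $M=100$ and the data in Table 1.

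**Table 1.** Alternatives

| | Criterion 1 | Criterion 2 |
|---|---|---|
| **A** | (5, 6, 7) | (30, 40, 50) |
| **B** | (3, 4, 5) | (45, 55, 65) |
| **C** | (0, 1, 2) | (80, 90, 100) |
| **D** | (8, 9, 10) | (0, 10, 20) |
| **E** | (14, 15, 16) | (10, 20, 30) |
| **E′** | (−6, −5, −4) | (10, 20, 30) |

***Step 1.*** *Rank A, B, C and D.* The ranges are $[0,10]$ and $[0,100]$.

***Step 2.*** *Add E.* The first range becomes $[0,16]$.

***Step 3.*** *Add E′ instead of E.* The first range becomes $[-6,10]$.

**Table 2.** Distances of A and B to the ideal

| | $\lambda=1$ | $\lambda=2$ |
|---|---|---|
| **Step 1** | 50.00, 52.50 (A ≻ B) | 50.99, 53.03 (A ≻ B) |
| **Step 2** | 61.25, 60.00 (B ≻ A) | 61.26, 61.85 (A ≻ B) |
| **Step 3** | 42.50, 41.25 (B ≻ A) | 45.96, 41.42 (B ≻ A) |

For $\lambda=1$, the two endpoints have the same effect. For $\lambda=2$, a new maximum widens the range but also moves the ideal away, and these effects partly cancel. By (14), the asymptotic contributions of the two endpoints are $|\lambda/2-1|$ and $\lambda/2$. Their sum is constant up to $\lambda=2$ and grows afterwards.

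## 5 An Application to Synthetic Indicators

Consider an index that ranks many cities on a few indicators and is recomputed when a city joins. By Theorem 1, the least achievable fraction of reversed pairs has the order shown in Table 3.

**Table 3.** Optimal order of the reversal rate

| Law of the assessments | Order |
|---|---|
| Uniform | $m^{-2}$ |
| Symmetric triangular | $m^{-3/2}$ |
| Normal, logistic or Laplace | $(m\log m)^{-1}$ |

For five equally weighted crisp normal indicators, Theorem 2 gives the optimum $(1+o(1))/(\pi m\log m)$. Among the exponents tried in [1], $\lambda=1$ and $\lambda=2$ attain it, while $\lambda=3$ doubles it.

The usual alternative to LRE is the z-score, which has also been advocated on axiomatic grounds [15]. For normal data, the standard deviation estimates the scale more accurately than the range does. Nevertheless, it produces more reversals, by a factor of order at least $\log m$.

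**Proposition 5 (Z-Scores).** For crisp normal data, ranking by the sum of z-scores has $\delta_m\ge c/m$ for all large $m$.

*Proof.* Let $S_i$ be the sum of squared deviations from the mean in column $i$ over the first $m-1$ rows. The comparison is the sign of $\sum_iY_i/\sqrt{S_i}$. By Helmert's orthogonal decomposition, $S_i=Y_i^2/2+K_i$, and row $m$ increases $S_i$ by $Z_i^2$. Here $K_i$ is chi-squared with $m-3$ degrees of freedom, $Z_i$ is standard normal, and all the $Y_i,K_i,Z_i$ are independent.

With probability bounded below, all $K_i$ lie in $[m/2,2m]$, $Z_1^2\ge16$, and $Y_j\in[-2,-1]$ and $Z_j^2\le1$ for every $j\ge2$. On this event, $B=-\sum_{j\ge2}Y_j/\sqrt{S_j}$ has order $m^{-1/2}$, and its new value $B'$ satisfies $B^{-2}\le B'^{-2}\le(1+2/m)B^{-2}$.

Row 1 is preferred before the addition when $Y_1>y$, and after it when $Y_1>y'$, where for large $m$

$$y^2=\frac{K_1}{B^{-2}-1/2},\qquad y'^2=\frac{K_1+Z_1^2}{B'^{-2}-1/2}\ge\frac{1+8/m}{1+3/m}\,y^2.$$

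Since $y$ lies between two positive constants, $\mathbb P(y<Y_1<y')\ge c/m$. ■

## 6 Conclusion

We have determined the smallest rate of rank reversal compatible with scale and origin invariance, and shown that Linear Rescaling attains it. Its order is optimal for every symmetric log-concave law. Its constant is optimal for normal data, where the best exponents of $d_{TR}$ are exactly $1\le\lambda\le2$, and for uniform data, where only the aggregation remains to be chosen.

These results give a reason for building LRE into a distance that goes beyond convenience. In the models studied, a designer who needs reversals of a smaller order must either fix the ranges externally or let one criterion decide.

The results have limits. They are asymptotic in $m$ with $n$ fixed, and convergence for normal data is slow. They concern a typical pair, not the top of the ranking. Skewed and heavy-tailed laws are not covered, and for correlated normal criteria only the order is known. Finding the best aggregator for uniform data, and the optimal method when $n$ grows with $m$, are natural next problems.
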